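# Locating Changing Features with Few Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many products must be measured to find the time at which new features became relevant, and how much is gained by choosing them adaptively. We answer both questions, up to universal constants, for every family of pre-change and post-change distributions and every number of rounds. Among $m$ products, $n$ measurements in $r\le\ln(m/w)$ rounds can locate the change to within $w$ exactly when $n$ labeled examples suffice to learn a score that separates the two distributions with exponent $r(m/w)^{1/r}/n+1/w$. Both directions are polynomial-time reductions. Consequently, a budget that gives relative precision $\varepsilon$ in one round gives $(r\varepsilon)^r$ in $r$ rounds, down to a floor of order $\varepsilon n$ products, and conversely. For $k$ new linear features with known second moments and constant relevance, order $\sqrt{k\ln(m/w)}+\ln(m/w)+k/w$ adaptive measurements are necessary and sufficient. This can be far fewer than are needed to learn what the features do.

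## 1 Introduction

A factory installs new measuring tools, and at some later time their readings start to predict product quality. Dhurandhar, Hanneke and Yang [1] find this time with their Search-and-Split algorithm, which fits a model on each side of every candidate split. They motivate the problem by the cost of measurement, and suggest that a well-chosen measurement policy could do much better than occasional random sampling. Their algorithm, however, takes a fully measured data set as input. Its fast version reduces the number of fits and still reads every product.

This leaves the measurement question open. Suppose products are stored in time order and we pay for each one we measure. How many measurements does it take to locate the change? What do we gain by looking at some results before choosing the next products?

If the two distributions are known, this is noisy binary search. With a thousand new features they are not known, and the budget may be too small to estimate them. Each measurement then carries information both about what changed and about when. One might expect the best way of combining the two to depend on the model. We show that, up to constants, it does not.

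Our contributions are as follows. In Section 3 we prove that one strategy is optimal for every family of distributions: learn a weak score from the two ends of the sequence, then search with it. The main step is the converse, which extracts such a score from an arbitrary multi-round strategy. We deduce the exchange rate between rounds and precision, and matching bounds for the addition of linear features. In Section 4 we make the reductions efficient. The supplement (Section 6) treats general classes of finite pseudo-dimension.

## 2 Related Work

Adaptive sampling for change points has mostly been studied for a jump in a scalar mean. Hall and Molchanov [2] and Lan, Banerjee and Michailidis [3] showed that sequential and multistage designs accelerate localization. Lu, Banerjee and Michailidis [4] give $r$-stage procedures that read close to $m^{1/r}$ observations. Lazzaro and Pike-Burke [5] and Graf and Thuot [6] obtain finite-sample bounds that are logarithmic in the precision. In these models the statistic that reveals the change is known in advance, up to a few scalars. We allow it to be arbitrarily hard to learn. Optimistic search [7] handles high-dimensional changes, but it saves evaluations of a split criterion and keeps all the observations.

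Noisy binary search goes back at least to Burnashev and Zigangirov [8]; see also [9]. Our search step is a batched version of their multiplicative-weights method and uses their odds potential.

It is also known that a difference can be detected before it can be estimated. Kong and Valiant [10] estimate the variance explained by $k$ isotropic features from order $\sqrt k$ samples. Rates of the form $\sqrt{k\ln(1/\delta)}+\ln(1/\delta)$ occur in high-confidence distribution testing [11]. Gerber, Han and Polyanskiy [12] show that learned classifiers give optimal or nearly optimal tests for several specific families. These works do not consider localization or rounds of measurement.

Our converse borrows two further ideas. One is Yao's conversion of a distinguisher into a next-bit predictor [13], which we use in a multiplicative form. The other is the pairing of a reversed and a forward martingale, used by Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [14] to turn leave-one-out bounds into high-probability bounds.

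## 3 Framework and Theoretical Analysis

Let $\mathcal P$ be any nonempty family of pairs $(P,Q)$ of distributions on a space $\mathcal Z$. Let $m$ be a multiple of 4, and let $J=\{m/4+1,\dots,3m/4\}$. The products $Z_1,\dots,Z_m$ are independent, with $Z_t\sim P$ for $t<t^*$ and $Z_t\sim Q$ for $t\ge t^*$. Both $(P,Q)\in\mathcal P$ and $t^*\in J$ are unknown. Measuring product $t$ reveals $Z_t$, which in regression is the pair $(x_t,Y_t)$. Unlike [1], we assume a fixed distribution on each side of the change. We assume nothing about its form.

For $1\le w\le m$, an **$(n,r,w)$-locator** is a randomized strategy that works in $r$ rounds. In each round it chooses a set of products to measure, based on the earlier rounds. It never measures more than $n$ products in total. Its output satisfies $|\hat t-t^*|\le w$ with probability at least $0.9$, for every $(P,Q)\in\mathcal P$ and $t^*\in J$.

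For $\gamma\in(0,1]$, a function $s:\mathcal Z\to\mathbb R$ is a **$\gamma$-score** for $(P,Q)$ if
$$\mathbb E_P\,e^{s}\le e^{-\gamma}\qquad\text{and}\qquad \mathbb E_Q\,e^{-s}\le e^{-\gamma}.$$
An **$(n,\gamma)$-learner** takes $n$ draws from each of $P$ and $Q$ and returns a $\gamma$-score with probability at least $0.95$, for every $(P,Q)\in\mathcal P$. The score need not approximate the log-likelihood ratio, and $\gamma$ may be far smaller than the squared Hellinger distance between $P$ and $Q$.

Denote
$$\Lambda=\min_{j\in\{1,\dots,r\}} j\,(m/w)^{1/j},\qquad \Gamma(n,r,w)=\frac{\Lambda}{n}+\frac1w .$$
Then $\Lambda=r(m/w)^{1/r}$ when $r\le\ln(m/w)$, and always $\Lambda\ge e\ln(m/w)$. For larger $r$ and $m\ge 3w$, $\Lambda$ has order $\ln(m/w)$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We make the usual measurability assumptions.

To describe the algorithm, replace $r$ by the minimizing $j$, so that $\Lambda=r\rho$ with $\rho=(m/w)^{1/r}$.

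> **Learn-and-Probe (LaP).** Given an $(n,\gamma)$-learner, set $q=\lceil3200\rho/\gamma\rceil$, $b=\lceil100rq+\rho w\rceil$ and $\lambda=\lfloor\gamma w/8\rfloor$.
>
> *Learn.* In round 1, measure the first $n$ and the last $n$ products, and learn $s$ from them.
>
> *Cut.* If $r=1$, the only cell is $J$. Otherwise draw a uniform residue modulo $b$. A *zone* is a run of $rq$ consecutive products in $J$ whose first index has this residue and exceeds $\min J$. Number the zones $1,\dots,N-1$ from left to right. Cutting just before each zone divides $J$ into *cells* $1,\dots,N$.
>
> *Probe.* The weight $W_i$ of cell $i$ is the exponential of the sum of $s$ over all probes so far in zones $i,\dots,N-1$. In each of rounds $1,\dots,r-1$, make $q$ independent probes using the weights at the start of the round. A probe draws a cell $i$ with probability proportional to $W_i$, picks zone $i-1$ or $i$ by a fair coin, and measures a new product in that zone if the zone exists.
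>
> *Scan.* In round $r$, take a cell of largest weight. Measure every $\lambda$-th product $t_1<\dots<t_D$ in it, starting with its first, and put $t_{D+1}=t_D+\lambda$. Output a $t_i$ that maximizes $\sum_{l=i}^D s(Z_{t_l})$.

The initial weights are all 1, so the choices made in round 1 do not depend on $s$.

**Theorem 1.** *There is a universal integer $C_0$ such that the following hold for every family $\mathcal P$.*

*(i) If $4n\le m$ and there is an $(n,\gamma)$-learner with $\gamma\ge C_0\Gamma(n,r,w)$, then LaP is a $(3n,r,w)$-locator.*

*(ii) If $m\ge144w$ and there is an $(n,r,w)$-locator, then there is a $(C_0n,\ \Gamma(n,r,w)/C_0)$-learner.*

A learner may ignore extra data, and multiplying both $n$ and $w$ by $C$ divides $\Gamma$ by at least $C$. So the two parts match up to constant factors in $n$ and $w$.

**Proof of (i).** The hypothesis gives $\gamma n\ge C_0r\rho$ and $\gamma w\ge C_0$. In particular $\lambda\ge\max\{1,\gamma w/16\}$. Every cell has at most $2b$ products. Hence probing and scanning together use at most
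$$rq+2b/\lambda+1\le 201rq+32\rho/\gamma+3\le10^6r\rho/\gamma\le n$$
measurements, once $C_0\ge10^6$.

With probability at least $0.95$, $s$ is a $\gamma$-score. It is independent of the products in $J$, and we condition on it.

Suppose $r\ge2$. The probability that $t^*$ lies in a zone is at most $rq/b\le0.01$. Condition on a residue for which it does not, and let $i^*$ be the cell containing $t^*$. Zones $i<i^*$ consist of draws from $P$, and the other zones consist of draws from $Q$.

Let $\pi_i$ be the normalized weights at the start of a round, and write $\pi_*=\pi_{i^*}$. Consider the potential
$$\Phi=\sum_{i\ne i^*}\frac{W_i}{W_{i^*}}=\frac{1-\pi_*}{\pi_*}.$$
Let $F_i$ be the total normalized weight of the cells from $i^*$ to $i$, excluding $i^*$ and including $i$. A probe changes $W_i/W_{i^*}$ only if its zone separates these two cells, which happens with probability at least $(\pi_*+F_i)/2$. It then multiplies the ratio by $e^{s}$ of a $P$-draw if $i<i^*$, or by $e^{-s}$ of a $Q$-draw if $i>i^*$. Either factor has mean at most $e^{-\gamma}\le1-\gamma/2$. With $\theta=q\gamma/4$, the potential $\Phi'$ after the round therefore satisfies, conditionally on the past,
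$$\mathbb E\Phi'\le\frac{e^{-\theta\pi_*}}{\pi_*}\sum_{i\ne i^*}\pi_ie^{-\theta F_i}\le\frac{e^{-\theta\pi_*}}{\pi_*}\min\Big\{1-\pi_*,\frac2\theta\Big\}\le\frac4\theta\,\Phi\le\frac{\Phi}{200\rho}.$$
For the second inequality, compare the sum on each side of $i^*$ with $\int_0^\infty e^{-\theta x}dx$. For the third, treat $\pi_*\le1/2$ and $\pi_*>1/2$ separately.

Initially $\Phi<N\le m/b+2\le3\rho^{r-1}$. After $r-1$ rounds, $\mathbb E\Phi\le0.015$. A wrong cell is selected only if $\Phi\ge1$, so this has probability at most $0.015$.

For any $r$, now consider a scan of the cell that contains $t^*$, whether or not LaP selects it. Let $t_{l^*}$ be the first grid point at or after $t^*$, and let $l_0=\lceil6/\gamma\rceil$. Suppose the maximizing index is at most $l^*-l_0$. Then for some $l\ge l_0$, the sum $S_l$ of $s$ over the $l$ grid points preceding $t_{l^*}$ is nonnegative. Since $e^{S_l+\gamma l}$ is a supermartingale, this has probability at most $e^{-\gamma l_0}\le e^{-6}$. The other side is symmetric. So with probability at least $0.995$, the error is at most $l_0\lambda\le w$.

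The failure probabilities sum to at most $0.08$. ∎

**Proof of (ii).** Write $\Gamma=\Gamma(n,r,w)$ and $M=(P+Q)/2$. A *labeled point* is a pair $(U,A)$, where $A$ is a uniform sign, and $U\sim Q$ if $A=1$ and $U\sim P$ otherwise. We first use the locator to tell true labels from random ones on a small pool of labeled points. We then turn this ability into a score.

*Step 1: simulating the locator.* Choose at least $m/(6w)\ge24$ candidate times in $J$, spaced $\lfloor2w\rfloor+1$ apart. Any output is within $w$ of at most one candidate.

A *trial* draws a candidate $\tau$ and runs the locator as if $t^*=\tau$. It answers measurements from two sources:

- a *reference sample* of $n$ draws from each of $P$ and $Q$;
- a *pool* of $64u$ labeled points, which answers at most $u$ measurements.

From the reference sample we take the next unused draw of the required distribution. From the pool we take the next unused point with the required label. The trial succeeds if the pool does not run out and the output is within $w$ of $\tau$.

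The pool has at least $u$ points of each label with probability at least $1-2e^{-8}$. In that case the simulation is exact, so the trial succeeds with probability at least $0.89$.

Now replace the pool's labels by fresh uniform signs. Each pool point is selected before its value is seen, so the values delivered are independent draws from $M$. The success probability is then at most that of an idealized trial, in which pool requests are answered by an i.i.d. stream from $M$ independent of everything else.

We will arrange that the idealized trial succeeds with probability at most $e^{-\ell}$, where
$$1\le u\le60n,\qquad 3\le\ell\le3\ln m,\qquad \ell/u\ge c\,\Gamma. \tag{1}$$
Put $\rho=(m/w)^{1/r}$ and $\rho_0=12e^4$. There are three cases.

(a) Suppose $n/w\ge\Lambda$. Draw $\tau$ uniformly from 21 consecutive candidates. Use the reference sample for products before the first of them, and for products at or after the last. Use the pool for the remaining $u=20(\lfloor2w\rfloor+1)\le60w$ products. In the idealized trial the output is independent of $\tau$, so we may take $\ell=3$. Since $w\le n$ and $\Gamma\le2/w$, (1) holds.

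(b) Suppose $n/w<\Lambda$ and $\rho\le\rho_0$. Taking $j=\min\{r,\lfloor\ln(m/w)\rfloor\}$ in the definition of $\Lambda$ shows that $\Lambda\le\rho_0\ln(m/w)$. Draw $\tau$ uniformly from all candidates and use the pool for every measurement, with $u=n$. The idealized output is again independent of $\tau$. So we may take $\ell=\ln(m/(6w))\ge\frac12\ln(m/w)$. Since $\Gamma\le2\Lambda/n$, (1) holds.

(c) Suppose $n/w<\Lambda$ and $\rho>\rho_0$. Put $x=\rho/\rho_0$ and $\beta=\lfloor n/(rx)\rfloor$. Draw $\tau$ uniformly from all candidates. In round $j$, sort the newly requested products by time. Let $\kappa_j$ be the number of them before $\tau$, divided by $\beta+1$ and rounded down. Answer them as follows:

- the first $(\beta+1)\kappa_j$ precede $\tau$, and receive reference draws from $P$;
- the next $\beta$, or as many as remain, are answered from the pool;
- the rest are at or after $\tau$, and receive reference draws from $Q$.

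Thus $u=r\beta\le n/x$ suffices. Also $\sum_j\kappa_j\le n/(\beta+1)\le rx$, so the number of possible sequences $(\kappa_1,\dots,\kappa_r)$ is at most $\binom{\lfloor rx\rfloor+r}{r}\le(2ex)^r$.

Fix the locator's coins, the reference sample and the stream. The idealized output then depends on $\tau$ only through $(\kappa_1,\dots,\kappa_r)$. Hence at most $(2ex)^r$ candidates lead to success, and the success probability is at most
$$6(2ex/\rho)^r\le e^{-3r}.$$
Take $\ell=3r$, so that $\ell\le3\ln m$ and $\ell/u\ge3r\rho/(\rho_0n)\ge c\,\Gamma$. Finally, $\beta\ge1$. Otherwise the idealized trial would be an exact simulation, giving $0.9\le e^{-3r}$. This proves (1).

*Step 2: betting on labels.* Run $K$ independent trials, where $K$ is a large universal constant. Let $\omega$ collect their reference samples, candidates and coins. Their pools together contain $\nu=64Ku$ labeled points. Given $\omega$, let $T(z,a)\in\{0,1\}$ indicate that at least half of the trials succeed when the pools have values $z\in\mathcal Z^\nu$ and labels $a\in\{\pm1\}^\nu$.

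Put $L=K\ell/4$. With true labels, Hoeffding's inequality gives $\mathbb ET\ge1-e^{-K/4}$. With fresh labels, $\mathbb ET\le2^Ke^{-K\ell/2}\le e^{-L}$.

Let $\alpha_i$ be the average of $T(z,a)$ over $a_{i+1},\dots,a_\nu$, and let $V_i=1+e^{L/2}\alpha_i$. Since $V_{i-1}$ is the average of the two possible values of $V_i$, we can write
$$V_i=V_{i-1}(1+a_ig_i),$$
where $g_i\in(-1,1)$ depends only on $\omega$, $z$ and $a_1,\dots,a_{i-1}$.

Define $F=T-\mathbf 1[\alpha_0>e^{-L/2}]$. Using $\ln(1+y)\le y-y^2/4$ on $(-1,1]$, we get
$$\sum_{i=1}^\nu\big(a_ig_i-g_i^2/4\big)\ \ge\ \ln V_\nu-\ln V_0\ \ge\ \frac L2F-\ln2. \tag{2}$$
Here $F\le1$. With true labels, Markov's inequality gives $\mathbb E(1-F)\le e^{-K/4}+e^{-L/2}$.

*Step 3: from bets to one function.* For $f:\mathcal Z\to[-1,1]$, define
$$G(f)=\mathbb E\big[Af(U)-f(U)^2/16\big],$$
where $(U,A)$ is a fresh labeled point. Draw labeled points $\xi_j=(U_j,A_j)$ for $1\le j<2\nu$.

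For $\nu\le j<2\nu$ and $z\in\mathcal Z$, define $f_j(z)$ as follows. Place $z$ in position $i$, fill the other $\nu-1$ positions from $\xi_1,\dots,\xi_{j-1}$ without replacement, and evaluate $g_i$. Then average over all $i$ and all such fillings. This needs no label for $z$. Put $X_j=A_jf_j(U_j)$.

Let $\mathcal G_j$ be the $\sigma$-field of events in $(\omega,\xi_1,\dots,\xi_{2\nu-1})$ that are invariant under permutations of $\xi_1,\dots,\xi_j$. These $\sigma$-fields decrease in $j$, and $X_j$ is $\mathcal G_{j-1}$-measurable. Given $\mathcal G_j$, every $\nu$-tuple with distinct indices at most $j$ has the same law as $(\xi_1,\dots,\xi_\nu)$. So Jensen's inequality and (2) give
$$\mu_j:=\mathbb E\big[X_j-X_j^2/4\mid\mathcal G_j\big]\ \ge\ \frac1\nu\Big(\frac L2\,\mathbb E[F\mid\mathcal G_j]-\ln2\Big),$$
where $F$ is evaluated at $(\xi_1,\dots,\xi_\nu)$.

Apply Doob's maximal inequality to the nonnegative reversed martingale $\mathbb E[1-F\mid\mathcal G_j]$. Except with probability $2e^{-K/4}+2e^{-L/2}$, it stays below $1/2$. For large $K$, this gives $\mu_j\ge L/(8\nu)$ for all $j$.

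Let $D_j=X_j-X_j^2/8$. Since $|D_j|\le\frac98|X_j|$ and $e^y\le1+y+y^2$ for $|y|\le1$,
$$e^{-D_j/24}\le1-\frac{X_j-X_j^2/4}{24},\qquad e^{D_j/24}\le1+\frac{X_j-X_j^2/16}{24}.$$
Use the first bound with successive conditioning on $\mathcal G_\nu,\mathcal G_{\nu+1},\dots$. Use the second with conditioning on $(\omega,\xi_1,\dots,\xi_{j-1})$, from the last $j$ down. This yields
$$\mathbb E\exp\Big(\frac1{24}\sum_j(\mu_j-D_j)\Big)\le1,\qquad \mathbb E\exp\Big(\frac1{24}\sum_j\big(D_j-G(f_j)\big)\Big)\le1.$$
Each of the two sums exceeds $L/32$ with probability at most $e^{-L/768}$. For large $K$, we thus have $\sum_jG(f_j)\ge L/16$ with probability at least $0.99$. Since $G$ is concave, the average $f$ of the $\nu$ functions $f_j$ then satisfies
$$G(f)\ge\frac{L}{16\nu}. \tag{3}$$

*Step 4: centering.* This step needs only $G(f)\ge L/(32\nu)$. Put $\mu=(\mathbb E_Qf-\mathbb E_Pf)/2$. Then $L/(32\nu)\le\mu\le1$ and $\mathbb E_Mf^2\le16\mu$.

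Let $\bar f$ be the mean of $f$ on $\nu$ fresh draws from $M$. By Chebyshev's inequality, $|\bar f-\mathbb E_Mf|\le\mu/2$ except with probability $64/(\nu\mu)\le2048/L\le0.01$. On that event,
$$\mathbb E_Q(f-\bar f)\ge\mu/2,\qquad \mathbb E_Q(f-\bar f)^2\le2\,\mathbb E_Mf^2+(3\mu/2)^2\le35\mu .$$
The same bounds hold for $\bar f-f$ under $P$. So for $s=(f-\bar f)/140$, both $\mathbb E_Pe^s$ and $\mathbb E_Qe^{-s}$ are at most
$$1-\frac{\mu}{280}+\frac{35\mu}{140^2}\le e^{-\mu/560}.$$
By (1), $\mu\ge L/(32\nu)\ge c\,\Gamma$. The construction uses at most $Kn+3\nu\le Cn$ draws from each distribution, and succeeds with probability at least $0.98$. ∎

**Application to Random versus Adaptive Measurement:** Any scheme that measures at random, without looking at the results, is a one-round strategy. Theorem 1 converts its precision into a precision for any number of rounds, with no further knowledge of the family.

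**Corollary 2.** *Let $\varepsilon\le1/144$, $r\le1/(e\varepsilon)$ and $m\ge Cn$. For every family $\mathcal P$:*

*(a) An $(n,1,\varepsilon m)$-locator yields a $\big(Cn,\ r,\ m(r\varepsilon)^r+C\varepsilon n\big)$-locator.*

*(b) An $\big(n,r,m(r\varepsilon)^r\big)$-locator yields a $(Cn,1,\varepsilon m)$-locator.*

**Proof.** In both cases the given locator has $\Lambda=1/\varepsilon$, and so $m/w\ge\Lambda\ge144$. Theorem 1(ii) gives a $(C_0n,\gamma)$-learner with $\gamma=1/(C_0\varepsilon n)$. Put $n'=2C_0^2n$. In both cases the desired locator has $\Lambda\le1/\varepsilon$ and precision parameter at least $\varepsilon n'$. Its value of $\Gamma$ at budget $n'$ is therefore at most $2/(\varepsilon n')=\gamma/C_0$. Apply Theorem 1(i). ∎

With $r=\lfloor1/(e\varepsilon)\rfloor$, part (a) improves the precision from $\varepsilon m$ to $me^{-c/\varepsilon}+C\varepsilon n$. No family allows a gain that is more than exponential. Indeed, precision $me^{-1/\varepsilon}$ has $\Lambda\ge1/\varepsilon$ for any number of rounds, so the proof of (b) applies to it as well.

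**Remarks on Lower Bounds:** Theorem 1 reduces lower bounds for adaptive strategies to a standard second-moment calculation on i.i.d. data.

**Corollary 3.** *Suppose $\mathcal P$ contains pairs $(P,Q_\sigma)$ with $Q_\sigma\ll P$, indexed by a random $\sigma$. For an independent copy $\sigma'$, let*
$$\chi(N)=\mathbb E_{\sigma,\sigma'}\Big(\mathbb E_P\Big[\frac{dQ_\sigma}{dP}\frac{dQ_{\sigma'}}{dP}\Big]\Big)^N.$$
*If $m\ge144w$ and there is an $(n,r,w)$-locator, then $\Lambda+n/w\le\ln\chi(4C_0n)$.*

**Proof.** Put $y=\Lambda+n/w\ge13$ and $n'=2C_0n$. By Theorem 1(ii), there is an $(n',\gamma)$-learner with $n'\gamma=2y$. Given $2n'$ observations, run the learner with simulated draws from $P$ and with the first $n'$ observations as its $Q$-sample. Consider the event that $\mathbb E_Pe^s\le e^{-\gamma}$ and that $s$ has a nonnegative sum on the other $n'$ observations.

If the observations come from $P$, this event has probability at most $e^{-2y}$. If they come from any $Q_\sigma$, it has probability at least $0.95-e^{-2y}\ge0.9$. Cauchy–Schwarz, applied to the likelihood ratio of the mixture over $\sigma$, gives $0.81\le e^{-2y}\chi(2n')$. ∎

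**Application to Addition of New Features:** Let $Z=(x,Y)$ with $|Y|\le1$. Let $\phi_1,\dots,\phi_d$ be the old features and $\phi_{d+1},\dots,\phi_{d+k}$ the new ones. Define the *relevance* of the new features as the amount by which they reduce the least squared risk of a linear predictor. The regression function need not be linear.

Fix a positive definite matrix $\Sigma$ and $\Delta\in(0,1]$. Let $\mathcal P$ consist of the pairs for which $\mathbb E[\phi\phi^\top]=\Sigma$ on both sides, and the relevance is $0$ under $P$ and at least $\Delta$ under $Q$.

**Corollary 4.** *Let $m\ge144w$ and*
$$n^*=\frac{\sqrt{k\Lambda}+\Lambda}{\Delta}+\frac{k}{w\Delta^2}.$$
*If $w\ge C/\Delta$ and $m\ge Cn^*$, there is a $(Cn^*,r,w)$-locator. Conversely, every $(n,r,w)$-locator has $n\ge cn^*$ and $w\ge c/\Delta$, even if it sees all responses and old features for free.*

**Proof.** Orthonormalize the features in order, using $\Sigma$, and let $\psi\in\mathbb R^k$ be the last $k$ of them. The relevance equals $\|\mathbb E[Y\psi]\|^2$. Put $\theta=\mathbb E_Q[Y\psi]$, and let $\hat\theta$ be its empirical version from $n\ge160/\Delta$ draws.

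The covariance of $\hat\theta$ is at most $I/n$. By the inequalities of Chebyshev and Markov, with probability at least $0.95$ we have $\langle\hat\theta,\theta\rangle\ge\|\theta\|^2/2$ and $\|\hat\theta-\theta\|^2\le40k/n$. Fix such a $\hat\theta$, and let $S=Y\langle\hat\theta,\psi\rangle/\|\hat\theta\|$. Then $\mathbb E_PS=0$, the second moment of $S$ is at most 1 under both distributions, and
$$\mathbb E_QS\ge a,\qquad\text{where } a^2=\frac{\Delta^2}{8\Delta+320k/n}.$$

Using the logarithmic truncation of Catoni [15], take
$$s=\ln\big(1+aS/2+a^2S^2/8\big)-a^2/4.$$
Since $(1+y+y^2/2)(1-y+y^2/2)\ge1$,
$$\mathbb E_Pe^s\le(1+a^2/8)e^{-a^2/4},\qquad \mathbb E_Qe^{-s}\le(1-3a^2/8)e^{a^2/4}.$$
So $s$ is a $\gamma$-score with $\gamma=a^2/8\ge c\min\{\Delta,n\Delta^2/k\}$. Theorem 1(i) gives the upper bound.

For the lower bound, let $v\in\{\pm1\}^d$, $Y\in\{\pm1\}$ and $j\in\{1,\dots,k\}$ be independent and uniform. Given these, let $\zeta$ be a sign with mean $0$ under $P$ and mean $\sqrt\Delta\,\sigma_j$ under $Q_\sigma$, where $\sigma$ is uniform on $\{\pm1\}^k$. Put $\psi=\sqrt k\,Y\zeta e_j$. Obtain $\phi$ by applying the lower triangular Cholesky factor of $\Sigma$ to $(v,\psi)$. These pairs lie in $\mathcal P$, and
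$$\ln\chi(N)=\ln\mathbb E\Big(1+\frac{\Delta\langle\sigma,\sigma'\rangle}{k}\Big)^N\le k\ln\cosh\frac{N\Delta}k\le\min\Big\{\frac{N^2\Delta^2}{2k},\,N\Delta\Big\}.$$
Corollary 3 gives $\Lambda+n/w\le C\min\{n^2\Delta^2/k,\ n\Delta\}$, which implies both claims.

Finally, $(v,Y)$ is independent of $(j,\zeta)$ and has the same law on both sides of the change. A strategy that sees $(v,Y)$ for free can therefore be simulated by one that generates its own copies. ∎

For example, let $\Delta$ be constant, $k\le m$ and $w=\sqrt m$, which is the resolution of the fast grid in [1]. One round needs order $\sqrt k\,m^{1/4}+\sqrt m$ measurements. Adaptive measurement needs order $\sqrt{k\ln m}+\ln m$. Neither depends on the number of old features. For predictors with values in $[-1,1]$, moving the split from $t^*$ to $\hat t$ then changes the average squared loss by at most $4/\sqrt m$.

## 4 Efficient Version

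LaP makes one call to the learner, at most $n$ evaluations of $s$, and polynomially many arithmetic operations in $m$. With the explicit score above, Corollary 4 is thus achieved in polynomial time.

The learner built in Theorem 1(ii) averages over exponentially many labelings and fillings. Sampling removes this cost, because the simulation only needed $L=O(\ln m)$.

**Theorem 5.** *In Theorem 1(ii), the learner can be chosen so that training, and each evaluation of its score, use a number of locator runs and arithmetic operations polynomial in $m$.*

**Proof.** We may assume $n\le m$. Let $\alpha^+$ and $\alpha^-$ be the values of $\alpha_i$ for $a_i=1$ and $a_i=-1$. Then
$$g_i=\frac{e^{L/2}(\alpha^+-\alpha^-)}{2+e^{L/2}(\alpha^++\alpha^-)},$$
which is $\frac12e^{L/2}$-Lipschitz in each of $\alpha^+,\alpha^-\in[0,1]$.

The function $f$ in (3) is an average of such terms over triples consisting of $j$, $i$ and a filling. Sample $H$ triples. For each, estimate $\alpha^+$ and $\alpha^-$ from $H$ random completions of the labels. Fix these random choices once, for all arguments $z$. This defines $\tilde f:\mathcal Z\to[-1,1]$ with $\mathbb E|\tilde f(z)-f(z)|\le2e^{L/2}/\sqrt H$ for every $z$.

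By Markov's inequality, with probability at least $0.99$,
$$|G(\tilde f)-G(f)|\le\tfrac98\,\mathbb E_M|\tilde f-f|\le225\,e^{L/2}/\sqrt H.$$
For $H=\lceil10^8\nu^2e^L\rceil$, the right side is at most $L/(32\nu)$. Step 4 then applies to $\tilde f$, and the total failure probability is at most $0.03$.

Evaluating $\tilde f$ takes $2KH^2$ runs of the locator. By (1), $\nu\le Cm$ and $e^L\le m^{3K/4}$, so this is polynomial in $m$. ∎

Hence Theorem 1 and Corollary 2 remain true when locators, learners and scores are all required to run in polynomial time.

## 5 Discussion

The measurement cost of locating a change is determined by one learning curve: the exponent $\gamma$ attainable from $n$ labeled examples. Additional rounds reduce the exponent that is required. Up to constants, nothing is gained by continuing to learn during the search.

We have not optimized the constants or the degree of the polynomial in Theorem 5, and both are large. Our results concern one change at a fixed confidence level, and Corollary 4 assumes known second moments. The dependence on confidence, and the case of several changes, remain open. So does the problem in which each tool is charged separately, and the strategy chooses which features to measure as well as which products.

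## 6 Supplement: Results for General Function Classes

Let $\mathcal H_1$ and $\mathcal H_2$ be classes of $[-1,1]$-valued functions with pseudo-dimension at most $p\ge1$, as in [1], and let $|Y|\le1$. Write $R_D(h)=\mathbb E_D(h(x)-Y)^2$, and define the relevance under $D$ as $\inf_{\mathcal H_1}R_D-\inf_{\mathcal H_2}R_D$. Let $\mathcal P$ contain all pairs for which the relevance increases by at least $\Delta\in(0,1]$. The distribution of $x$ is now unknown and may also change.

**Theorem A1.** *Let $m\ge144w$ and $n^*=(p+\Lambda)/\Delta^2$. If $w\ge C/\Delta^2$ and $m\ge Cn^*$, there is a $(Cn^*,r,w)$-locator. For every $p$, there are classes $\mathcal H_1\subset\mathcal H_2$ for which every $(n,r,w)$-locator has $n\ge cn^*$ and $w\ge c/\Delta^2$.*

**Proof.** We use the standard bound that, for such a class and $n$ i.i.d. draws from $D$, the empirical risks satisfy $\mathbb E\sup_h|\hat R_D(h)-R_D(h)|\le C\sqrt{p/n}$. It follows from Haussler's packing bound [16], chaining and contraction. With $n\ge Cp/\Delta^2$ draws from each side, all empirical risks are therefore accurate to $\Delta/32$ with probability at least $0.95$.

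The increase in relevance implies $\sup_{\mathcal H_1\cup\mathcal H_2}|R_Q-R_P|\ge\Delta/2$. So we can select an $h$ whose two empirical risks differ by at least $3\Delta/8$. Their midpoint $\theta$ separates $R_P(h)$ from $R_Q(h)$, with a margin of at least $\Delta/8$ on each side. Put
$$s=\pm\frac{\Delta}{32}\big((h(x)-Y)^2-\theta\big),$$
with the sign of $\hat R_Q(h)-\hat R_P(h)$. The loss lies in $[0,4]$, so Hoeffding's lemma shows that $s$ is a $(\Delta^2/512)$-score. Theorem 1(i) gives the upper bound.

For the lower bound, let $x$ be uniform on $\{\pm1\}^p$. Let $\mathcal H_2$ be the $2^p$ parity functions, and let $\mathcal H_1$ contain only the constant 1. Let $Y$ be a sign with conditional mean $0$ under $P$ and $\frac\Delta2\sigma(x)$ under $Q_\sigma$, where $\sigma$ is a uniformly random nonconstant parity. The relevance rises from $0$ to $\Delta$. Since distinct parities are orthogonal,
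$$\chi(N)\le\min\Big\{e^{N\Delta^2/4},\ 1+\frac{e^{N\Delta^2/4}}{2^p-1}\Big\}.$$
By Corollary 3, the first bound gives $w\ge c/\Delta^2$. The second, together with $\Lambda\ge13$, gives $n\Delta^2\ge c(p+\Lambda)$. ∎

For general classes, then, the cost of learning and the cost of searching add in the worst case. The square-root saving of Corollary 4 is not available for every class.
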